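# The limits of TV-Gaussian priors and of their MAP estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TV-Gaussian (TG) prior of Yao, Hu and Li reweights a Gaussian reference measure by a total variation (TV) term. We determine which priors this construction can approximate on the unit cube, in any dimension. For any fixed positive TV weight, and reference measures of arbitrary mean and covariance, the weak limits in $H^s$, $0\le s<1$, are exactly the log-concave measures. Along the same sequence, the penalties defining the maximum a posteriori (MAP) estimators can be made to converge to any lower semicontinuous convex functional with infimum zero, chosen independently of the limit prior. For zero-mean reference measures we identify all finite dimensional limits with a homogeneous penalty, and show that a Besov prior with exponent $p$ is a limit if and only if $1\le p\le2$. In contrast, for stationary zero-mean reference measures on the torus and bounded weights, every limit is equivalent to a Gaussian measure, and is Gaussian unless it is concentrated on $H^1$.

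*Keywords*: Bayesian inference, total variation, log-concave measure, Besov prior, MAP estimator.

## 1. Introduction

A prior for an unknown function is used through finite dimensional approximations, so it matters what such approximations can converge to. For the TV prior in one dimension, Lassas and Siltanen [2] found a restrictive answer. With a fixed weight the MAP estimates converge but the priors do not. With a suitably rescaled weight the priors converge, but the limit is Gaussian. Besov priors [3, 4] were introduced to obtain non-Gaussian limits, and they can outperform all Gaussian priors on spatially inhomogeneous functions [5]. Those with exponent $p\ge1$ belong to the class of log-concave priors studied in [6]. For recent work on continuum limits, see [7].

Yao, Hu and Li [1] proposed to keep the TV term and attach it to a Gaussian reference measure on $H^1$. Their TG prior is equivalent to a Gaussian measure, and is presented as an alternative to the Besov priors. The reference measure is left to the user, which raises the question of how far the construction reaches when this freedom is fully used. One might expect the limits to be Gaussian, as in [2], or to retain some trace of the TV term.

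We show that log-concavity is the only restriction. Fast oscillations of small amplitude disappear in the limit but are still measured by the TV term. We use a few of them to encode a prescribed penalty, and many more to hide the total variation of the visible part of the function.

The MAP estimator turns out to be equally free. It is known that modes need not follow a convergent sequence of measures, and [8] establishes convergence within Gaussian and Besov families by $\Gamma$-convergence. For TG priors we show that the limit prior and the limit penalty can be prescribed separately. The closest analogue we know is in homogenization, where Camar-Eddine and Seppecher [9] determined the closure of the set of elasticity energies. We know of no earlier description of the closure of the TG family.

In summary, the contributions are three-fold. We describe all limits when the reference measure is arbitrary, give an exact test for homogeneous penalties when it has zero mean as in [1], and prove a rigidity theorem when it is also stationary and the weights are bounded. These are the subjects of Sections 2, 3 and 4. Section 5 gives examples, and Section 6 lists open questions.

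## 2. The limits of the TV-Gaussian priors

### 2.1. Problem setup

Let $\Omega=(0,1)^d$, fix $s\in[0,1)$, and let $X=H^s(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Smooth functions are dense in $X$, and
$$\|u\|\le C\|u\|_{L^2}^{1-s}\|u\|_{H^1}^{s}.\tag{1}$$
Write $\mathrm{TV}(u)=\int_\Omega|\nabla u|\,dx$. A *TG prior with weight* $\lambda>0$ is a probability measure $\mu$ with
$$\frac{d\mu}{d\gamma}(u)\propto\exp(-\lambda\mathrm{TV}(u)),$$
where $\gamma$ is a Gaussian measure on $H^1(\Omega)$ with injective covariance. Let $u_0$ be the mean of $\gamma$ and $E$ its Cameron–Martin space. The *penalty* of the prior is
$$I(u)=\lambda\mathrm{TV}(u)+\tfrac12\|u-u_0\|_E^2-c,$$
where $c$ makes $\inf I=0$, and $I(u)=\infty$ if $u-u_0\notin E$. It is convex and has compact sublevel sets in $X$.

Given a forward map $G:X\to\mathbb R^m$, data $y$ and a noise covariance $\Sigma$, put $\Phi(u)=\frac12|\Sigma^{-1/2}(G(u)-y)|^2$. As in [1], the posterior is proportional to $e^{-\Phi}\mu$, and a MAP estimator is a minimizer of $\Phi+I$.

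A probability measure on $X$ is *log-concave* if each of its finite dimensional continuous linear images has a log-concave density on an affine subspace. This class contains the Gaussian measures. It is closed under weak limits, convolution, continuous affine maps, and reweighting by $e^{-R}$ with $R\ge0$ convex and continuous [10]. Standard facts on Gaussian measures are taken from [11].

To follow priors and penalties together, we use the conjugate $I^*(f)=\sup_u(\langle f,u\rangle-I(u))$. We say that pairs $(\mu_N,\Lambda_N)$, each consisting of a measure and a real function on $X$, converge to $(\mu,\Lambda)$ if $\mu_N\to\mu$ weakly and $\Lambda_N\to\Lambda$ uniformly on bounded sets. This convergence is metrizable. We write

- $\mathcal T_\lambda$ for the closure of the pairs $(\mu,I^*)$ of TG priors with weight $\lambda$;
- $\mathcal T^0_\lambda$ for the weak closure of the TG priors with weight $\lambda$ and $u_0=0$.

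### 2.2. A general class of finite dimensional models

A *model* $(W,T)$ consists of an affine map $T:\mathbb R^k\to X$ and a lower semicontinuous convex function $W:\mathbb R^k\to\mathbb R\cup\{\infty\}$. We require that $W$ is finite on a nonempty open set and that $W(z)\ge\kappa|z|^2-\kappa'$ for some $\kappa>0$ and $\kappa'$. The *pair of the model* consists of the law of $Tz$, where $z$ has density proportional to $e^{-W}$, and the function
$$\Lambda(f)=\max_z\,(\langle f,Tz\rangle-W(z))+\min W .$$

**Lemma 2.1.** *Let $(W_N,T_N)$ and $(W,T)$ be models on $\mathbb R^k$ with common $\kappa,\kappa'$, and let $T_N\to T$. Suppose that either*

*(i) $W_N$ and $W$ are finite on the same set, and $W_N\to W$ uniformly on its bounded subsets; or*

*(ii) $W_N$ increases pointwise to $W$.*

*Then the pairs of the models converge.*

**Proof.** The measures converge by dominated convergence. For $f$ in a bounded set, the quadratic lower bound confines all maximizers to a fixed ball. Hence we may replace $T_N$ by $T$, and case (i) follows.

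In case (ii), let $f_N$ be bounded and let $z_N$ maximize $\langle f_N,Tz\rangle-W_N(z)$. Pass to a subsequence with $z_N\to z$. For every $M$ we have $\liminf W_N(z_N)\ge W_M(z)$, so $\liminf W_N(z_N)\ge W(z)$. Thus the maximum with $W_N$ exceeds the maximum with $W$ by at most $o(1)$, and it is never smaller. Taking $f_N=0$ also gives $\min W_N\to\min W$. ∎

An *$\ell^1$ model* is a model with $T$ linear and
$$W(z)=Q(z)+\sum_{i=1}^n|b_i(z)|,$$
where the $b_i$ are affine and $Q$ is a quadratic polynomial with positive definite Hessian. It is *symmetric* if the $b_i$ are linear and $Q$ is a quadratic form. No term $\mathrm{TV}(Tz)$ appears in $W$.

For $\xi,q\in\mathbb R^d$ put $\delta(\xi,q)=\frac12(|q+\xi|+|q-\xi|)-|q|$. The average in this expression lies between $|q|$ and $(|q|^2+|\xi|^2)^{1/2}$, so
$$0\le\delta(\xi,q)\le\min\Big\{|\xi|,\ \frac{|\xi|^2}{2|q|}\Big\}.\tag{2}$$
Thus a large oscillating gradient makes the TV term insensitive to a bounded one. The next lemma, which is the main construction, is based on this fact.

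**Lemma 2.2.** *For every $\lambda>0$, the pair of any $\ell^1$ model belongs to $\mathcal T_\lambda$. If the model is symmetric, its measure belongs to $\mathcal T_\lambda^0$.*

**Proof.** By Lemma 2.1 we may assume that $T$ takes values in $C^\infty(\overline\Omega)$. Then $\lambda|\nabla Tz|\le L|z|$ on $\Omega$ for some $L$.

Let $K>n$ and introduce new real variables $\eta=(\eta_{n+1},\dots,\eta_K)$. Put $a_i=b_i(z)$ for $i\le n$ and $a_i=\eta_i$ for $i>n$, and let
$$Q_K(z,\eta)=Q(z)+\tfrac12\sum_{i>n}(\eta_i-\beta)^2 .$$
We take $\beta=2$ for the first assertion and $\beta=0$ for the second.

Let $\varphi_i$ be the $1$-periodic function whose restriction to $[0,1]$ is the symmetric tent of height $1/2$ supported on $[(i-1)/K,i/K]$. Its nonzero slopes are $\pm K$. Define
$$U_N(z,\eta)(x)=Tz(x)+\frac1{\lambda N}\sum_{i=1}^Ka_i\,\varphi_i(Nx_1).$$
Let $(z,\eta)$ have density proportional to $e^{-Q_K}$. Let $w$ be an independent zero-mean Gaussian element of $H^1$, with injective covariance and Cameron–Martin space $E_0$. As the reference measure we take the law of $U_N(z,\eta)+\epsilon w$. Its covariance is injective, and in the symmetric case with $\beta=0$ its mean is zero. We now take three successive limits.

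*Step 1: $\epsilon\to0$.* By dominated convergence, the TG prior tends to the measure of the model
$$\big(Q_K+\lambda\mathrm{TV}\circ U_N,\ U_N\big).\tag{3}$$
The Cameron–Martin norm of a linear image is the quotient norm. Hence, up to a constant,
$$I(u)=\lambda\mathrm{TV}(u)+\min\{Q_K(z,\eta)+\tfrac12\|h\|_{E_0}^2:\ U_N(z,\eta)+\epsilon h=u\}.$$
In the supremum defining the conjugate, allowing $h\neq0$ gains at most
$$\sup_h\big(C\epsilon(\|f\|+\lambda)\|h\|_{E_0}-\tfrac12\|h\|_{E_0}^2\big)=\tfrac12C^2\epsilon^2(\|f\|+\lambda)^2.$$
So the TG pair converges to the pair of (3).

*Step 2: $N\to\infty$.* The functions $\varphi_i(Nx_1)/N$ are $O(1/N)$ in $L^2$ and bounded in $H^1$. By (1), $U_N(z,\eta)\to Tz$ in $X$.

The domain splits into $2K$ families of strips, on which
$$\lambda\nabla U_N=\lambda\nabla Tz\pm Ka_ie_1 .$$
The indicator of each family converges weak-$*$ to $1/(2K)$. Therefore
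$$\lambda\mathrm{TV}(U_N(z,\eta))\to\sum_{i=1}^K|a_i|+D_K(z,\eta),\qquad D_K=\frac1K\sum_{i=1}^K\int_\Omega\delta(\lambda\nabla Tz,Ka_ie_1)\,dx .$$
These are finite convex functions of $(z,\eta)$, so the convergence is locally uniform. By Lemma 2.1, the pair of (3) tends to that of the model with map $(z,\eta)\mapsto Tz$ and potential
$$W(z)+\sum_{i>n}\Big(|\eta_i|+\tfrac12(\eta_i-\beta)^2\Big)+D_K(z,\eta).\tag{4}$$

*Step 3: $K\to\infty$.* By (2),
$$0\le D_K\le\frac{nL|z|}K+\frac1K\sum_{i>n}\min\Big\{L|z|,\ \frac{L^2|z|^2}{2K|\eta_i|}\Big\}.\tag{5}$$
Under (4), the marginal density of $z$ is proportional to $e^{-W(z)}\,\mathbb E e^{-D_K(z,\eta)}$. In this expectation the $\eta_i$ are independent, with density proportional to $\exp(-|t|-(t-\beta)^2/2)$. That density does not depend on $K$, so (5) gives $\mathbb ED_K\to0$ for each $z$. Hence $1\ge\mathbb Ee^{-D_K}\to1$, and the measures converge to that of $(W,T)$. This proves the second assertion.

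For $\beta=2$, the function $|t|+(t-2)^2/2$ is minimal at $t=1$. By (5), the minimum of (4) over $\eta$ lies, after subtracting a constant, between
$$W(z)\quad\text{and}\quad W(z)+\frac{nL|z|}{K}+\frac{L^2|z|^2}{2K}.$$
As in Lemma 2.1(i), the functions $\Lambda$ converge as well. ∎

The measure of a model is obtained by integrating over the variables that $T$ does not see, while the penalty is obtained by minimizing over them. We now use this difference to separate the two.

**Lemma 2.3.** *Let $\mu$ be log-concave on $X$, let $v_1,\dots,v_n\in X$, and let $c_1,\dots,c_n$ be real numbers with minimum zero. Put $\Lambda(f)=\max_j(\langle f,v_j\rangle-c_j)$. Then $(\mu,\Lambda)\in\mathcal T_\lambda$ for every $\lambda>0$.*

**Proof.** First consider a model with $T$ linear, in which $W$ equals an affine function $\psi$ on a compact polytope $\bigcap_i\{b_i\le0\}$ and is infinite outside. The potentials
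$$\psi(z)+\epsilon|z|^2+N\sum_i\big(|b_i(z)|+b_i(z)\big)$$
define $\ell^1$ models. Letting $N\to\infty$ and then $\epsilon\to0$, Lemmas 2.1 and 2.2 show that the pair of this *polytope model* lies in $\mathcal T_\lambda$.

Next we recall the classical fact that $\mu$ is a limit of linear images of uniform measures on polytopes. Project $\mu$ on the first $k$ vectors of an orthonormal basis, and convolve with a small Gaussian on $\mathbb R^k$. This gives a density $e^{-V}$, with $V$ finite, convex and tending to infinity. As $\ell\to\infty$, it is the $L^1$ limit of $(1-V/\ell)_+^\ell$. The latter is proportional to a marginal of the uniform measure on the convex body
$$\{(z,\eta)\in\mathbb R^k\times\mathbb R^\ell:\ 0\le\eta_i\le1-V(z)/\ell\ \text{ for all }i\},$$
and convex bodies can be approximated in volume by polytopes. So we may assume that $\mu$ is the law of $SZ$, with $S$ linear and $Z$ uniform on a full-dimensional polytope $P\subset\mathbb R^k$.

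For $\theta\in\mathbb R^n$ write $t=1-\sum_j\theta_j$. For $M>0$ and an integer $\ell$, consider the polytope model on
$$\{(\theta,z,\eta):\ \theta_j\ge0,\ t\ge0,\ (z,\eta)\in t\,(P\times[0,1]^\ell)\}$$
given by
$$T(\theta,z,\eta)=Sz+\sum_j\theta_jv_j,\qquad \psi=Mt+\sum_j\theta_jc_j .$$
An affine function attains its maximum at a vertex, so the function in the pair of this model is
$$\max\Big\{\Lambda(f),\ \max_{z\in P}\langle f,Sz\rangle-M\Big\}.$$
It does not depend on $\ell$, and it equals $\Lambda$ on any given ball once $M$ is large.

The measure of the model is the law of $tSZ+\sum_j\theta_jv_j$. Here $\theta$ is independent of $Z$ and has density proportional to $t^{k+\ell}e^{-\psi}$ on the simplex. For fixed $M$, $\theta\to0$ in probability as $\ell\to\infty$, so the measure tends to $\mu$. Letting $M\to\infty$ afterwards completes the proof. ∎

### 2.3. The limit priors and the limit penalties

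Recall that $I_N\to J$ *in the sense of Mosco* if the following two conditions hold:

- whenever $u_N\rightharpoonup u$, we have $\liminf I_N(u_N)\ge J(u)$;
- every $u$ is the norm limit of a sequence $u_N$ with $\limsup I_N(u_N)\le J(u)$.

**Theorem 2.4.** *Fix $\lambda>0$. Let $\mu$ be a log-concave measure on $X$, and let $J:X\to[0,\infty]$ be convex and lower semicontinuous with $\inf J=0$. Then there are TG priors $\mu_N$ with weight $\lambda$ and penalties $I_N$ such that*
$$\mu_N\to\mu\ \text{ weakly},\qquad I_N\to J\ \text{ in the sense of Mosco}.$$
*If $J\ge\kappa\|\cdot\|-\kappa'$ with $\kappa>0$, then also $I_N\ge\kappa\|\cdot\|-\kappa'-1$ for large $N$. Conversely, every weak limit of TG priors, with arbitrary weights, is log-concave.*

**Proof.** The converse follows from the closure properties in Section 2.1.

Let $(v_j,c_j)_{j\ge1}$ be a dense sequence in the epigraph of $J$, and put
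$$\Lambda_N(f)=\max_{j\le N}(\langle f,v_j\rangle-c_j)\le J^*(f),\qquad \epsilon_N=\frac1N+\min_{j\le N}c_j .$$
Then $\epsilon_N\to0$. By Lemma 2.3 there are TG priors $\mu_N\to\mu$ with weight $\lambda$ such that $|I_N^*(f)-\Lambda_N(f)|\le\epsilon_N$ whenever $\|f\|\le N$. For such $f$ and all $u$,
$$I_N(u)\ge\langle f,u\rangle-J^*(f)-\epsilon_N.\tag{6}$$
Since $J=J^{**}$, this gives the first Mosco condition. If $J\ge\kappa\|\cdot\|-\kappa'$, then $J^*\le\kappa'$ on the ball of radius $\kappa$, and (6) gives the stated lower bound.

For $j\le N$, Fenchel duality gives
$$\min_w\big(I_N(w)+N\|w-v_j\|\big)=\sup_{\|f\|\le N}\big(\langle f,v_j\rangle-I_N^*(f)\big)\le c_j+\epsilon_N .$$
Given $u$ with $J(u)<\infty$, choose $j_N\le N$ with $(v_{j_N},c_{j_N})\to(u,J(u))$, and let $u_N$ attain the minimum for $j=j_N$. Since $I_N\ge0$, we obtain $u_N\to u$ and $\limsup I_N(u_N)\le J(u)$. If $J(u)=\infty$ there is nothing to prove. ∎

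**Corollary 2.5.** *For the priors of Theorem 2.4 and any continuous $G$, the posteriors converge weakly to the posterior of $\mu$. If $G$ is also linear and $J\ge\kappa\|\cdot\|-\kappa'$ with $\kappa>0$, then the MAP estimators are bounded, and each of their weak cluster points minimizes $\Phi+J$.*

**Proof.** The function $e^{-\Phi}$ is positive, bounded and continuous, which gives the first claim. The second Mosco condition gives $\limsup\min(\Phi+I_N)\le\inf(\Phi+J)$. The lower bound on $I_N$ then bounds the minimizers. Since $\Phi$ is weakly continuous, the first Mosco condition identifies their cluster points. ∎

The sequence of priors depends on neither the forward map nor the data.

## 3. Zero-mean reference measures

The mean of a Gaussian prior can be removed by a translation, but for a TG prior this would change the TV term. The condition $u_0=0$ is in fact a restriction on the limits.

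Call a function $F:X\to[0,\infty)$ *unimodal* if it is bounded, continuous and even, and its superlevel sets are convex.

**Theorem 3.1.** *For every $\lambda>0$, the set $\mathcal T^0_\lambda$ is the weak closure of the measures of symmetric $\ell^1$ models. In particular it is a set $\mathcal T^0$ independent of $\lambda$. Every $\mu\in\mathcal T^0$ has a nonnegative characteristic functional, and satisfies*
$$\int F_1F_2\,d\mu\ge\int F_1\,d\mu\int F_2\,d\mu\quad\text{for all unimodal }F_1,F_2.\tag{7}$$

The argument for (7) combines Gaussian correlation with association of the mixing variables. It follows Eskenazis, Nayar and Tkocz [12] and Sellke [13].

**Proof.** One inclusion is Lemma 2.2. For the other, truncate the Karhunen–Loève expansion of the reference measure in $H^1$. This exhibits a zero-mean TG prior as a limit of measures of models $(\frac12|z|^2+\lambda\mathrm{TV}(Tz),T)$ with $T$ linear. The Euclidean norm $|\xi|$ is a multiple of the average of $|\omega\cdot\xi|$ over $\omega\in S^{d-1}$. Hence $\lambda\mathrm{TV}(Tz)=\int|b\cdot z|$ for an integrable function $b:\Omega\times S^{d-1}\to\mathbb R^k$. Approximating $b$ by simple functions gives symmetric $\ell^1$ models.

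The remaining properties pass to weak limits, so it suffices to consider $W(z)=\frac12z^TAz+\sum_i|b_i\cdot z|$. We have
$$e^{-|t|}=\int_0^\infty e^{-\tau t^2/2}\rho(\tau)\,d\tau,\qquad\rho(\tau)=(2\pi\tau^3)^{-1/2}e^{-1/(2\tau)}.$$
Thus the law of $z$ is a mixture of the measures $N(0,A_\tau^{-1})$, where $A_\tau=A+\sum_i\tau_ib_ib_i^T$. The mixing density is
$$\pi(\tau)\propto(\det A_\tau)^{-1/2}\prod_i\rho(\tau_i).$$
In particular, the characteristic functional is positive.

For $i\ne j$ we have $\partial_i\partial_j\log\pi=\frac12(b_i^TA_\tau^{-1}b_j)^2\ge0$. By the FKG inequality [14], bounded coordinatewise increasing functions of $\tau$ are therefore nonnegatively correlated.

Under a zero-mean Gaussian measure, any two symmetric convex sets are nonnegatively correlated [15]. The measure of such a set increases when the covariance decreases [16]. Integrating over superlevel sets, we obtain
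$$\mathbb E[F_1(Tz)F_2(Tz)\mid\tau]\ge\mathbb E[F_1(Tz)\mid\tau]\;\mathbb E[F_2(Tz)\mid\tau],$$
with both factors increasing in $\tau$. Averaging over $\tau$ proves (7). ∎

For homogeneous penalties there is an explicit test.

**Theorem 3.2.** *Let $V:\mathbb R^k\to[0,\infty)$ be continuous and positive away from zero, with $V(tz)=|t|^pV(z)$ for some $p>0$. Let $\nu_V$ have density proportional to $e^{-V}$. The following are equivalent:*

*(i) every linear image of $\nu_V$ in $X$ belongs to $\mathcal T^0$;*

*(ii) $\nu_V$ is a continuous linear image of a member of $\mathcal T^0$;*

*(iii) $1\le p\le2$, and for some finite positive measure $\pi$ on the unit sphere,*
$$V(z)=\int|b\cdot z|^p\,\pi(db).$$

The representation in (iii) says that $V^{1/p}$ is a norm which embeds isometrically in $L^p$. Its link with positive definiteness, used below, is classical [17].

**Proof.** To see that (i) implies (ii), take an injective linear map into $X$ and a continuous left inverse.

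Assume (ii). Log-concavity gives $p\ge1$. By Theorem 3.1, the continuous integrable function $e^{-V}$ has a nonnegative Fourier transform. That transform is then integrable, and by inversion $e^{-V}$ is a characteristic function. By homogeneity it belongs to a symmetric stable law of index $p$. Such a law has $p\le2$, and Lévy's spectral representation of its exponent is the formula in (iii) [18, Chapter 2]. For $p=2$ the formula follows by diagonalizing a quadratic form.

Assume (iii). It suffices to treat the density proportional to $e^{-\epsilon|z|^2-V}$ and then let $\epsilon\to0$. For $p=2$ this density is Gaussian, and for $p=1$ we approximate $\pi$ by finitely supported measures.

Let $1<p<2$, let $g$ be standard normal, and put
$$H_\sigma(t)=\mathbb E|t+\sigma g|-\sigma\mathbb E|g| .$$
Then $H_\sigma(t)=\sigma H_1(t/\sigma)$ and $0\le H_\sigma(t)\le\min\{|t|,t^2/\sigma\}$. Consequently
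$$\int_0^\infty H_\sigma(t)\,\sigma^{p-2}\,d\sigma=C_p|t|^p,\qquad0<C_p<\infty .$$
So $V$ is a pointwise limit of finite sums $\sum_ic_iH_{\sigma_i}(b_i\cdot z)$ with $c_i>0$. By dominated convergence we may replace $V$ by such a sum.

Consider the symmetric $\ell^1$ potential
$$\epsilon|z|^2+\sum_i\sum_{j=1}^\ell\Big(\tfrac12\eta_{ij}^2+\frac{c_i}\ell\,|b_i\cdot z+\sigma_i\eta_{ij}|\Big).$$
Its $z$-marginal is proportional to
$$e^{-\epsilon|z|^2}\prod_i\Big(\mathbb E\,e^{-c_i|b_i\cdot z+\sigma_ig|/\ell}\Big)^\ell .$$
The product is at most one, and as $\ell\to\infty$ it tends to a positive multiple of $\exp(-\sum_ic_iH_{\sigma_i}(b_i\cdot z))$. Theorem 3.1 now gives (i). ∎

## 4. Stationary reference measures

The construction of Lemma 2.2 uses large gradients and non-stationary reference measures. When the weights are bounded, neither feature can be dispensed with. The next result holds both on $\Omega$ and on the torus $\mathbb T^d$.

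**Proposition 4.1.** *Let $\mu_N$ be TG priors with bounded weights $\lambda_N$, converging weakly in $X$ to $\mu$. Suppose that the laws of $\|u\|_{H^1}$ under $\mu_N$ are tight. Then $\mu(H^1)=1$, and $\mu$ is equivalent to a possibly degenerate Gaussian measure.*

**Proof.** Closed balls of $H^1$ are closed in $X$, so $\mu(H^1)=1$.

The functions $\rho_N=\exp(\lambda_N\mathrm{TV}(u)-\|u\|_{H^1}^2)$ are bounded above, and bounded away from zero on each ball of $H^1$, uniformly in $N$. The probability measure $g_N\propto\rho_N\mu_N$ is the reference measure reweighted by $\exp(-\|u\|_{H^1}^2)$, so it is Gaussian. For every Borel set $B$ and $r>0$,
$$g_N(B)\le C\mu_N(B),\qquad \mu_N(B)\le C_r\,g_N(B)+\sup_M\mu_M(\|u\|_{H^1}>r).$$
By the first inequality, a subsequence of $g_N$ converges weakly to a measure $g$, which is Gaussian. Both inequalities pass to the limit by testing against continuous functions with values in $[0,1]$. The first gives $g\ll\mu$. Letting $r\to\infty$ in the second gives $\mu\ll g$. ∎

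**Remark 4.2.** The range $s<1$ in Theorem 2.4 is sharp. Weak convergence in $H^1$ implies the tightness assumed above. The uniform measure on a segment is log-concave, but is not equivalent to any Gaussian measure.

**Theorem 4.3.** *Let $\mu_N$ be TG priors on $\mathbb T^d$ with bounded weights and with zero-mean, translation invariant reference measures $\gamma_N$. Suppose that $\mu_N\to\mu$ weakly in $L^2(\mathbb T^d)$. Then either $\mu$ is Gaussian, or $\mu$ is concentrated on $H^1$ and equivalent to a Gaussian measure.*

**Proof.** Fix $n$ and write $u=v+w$, where $v$ contains the Fourier modes with $|k|\le n$. Under $\gamma_N$ the two parts are independent, with laws $\gamma_N^v$ and $\gamma_N^w$. The probability measure $\nu_N\propto e^{-\lambda_N\mathrm{TV}(w)}\gamma^w_N$ is even, log-concave and translation invariant, and
$$\mu_N(dv,dw)\propto e^{-\lambda_N(\mathrm{TV}(v+w)-\mathrm{TV}(w))}\,\gamma_N^v(dv)\,\nu_N(dw).\tag{8}$$
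Put $S_N=\int\|\nabla w\|_{L^2}^2\,d\nu_N$.

Suppose first that, for some $n$, $S_N$ is bounded along a subsequence. By (8), the conditional density of $w$ given $v$, with respect to $\nu_N$, is at most $e^{2\lambda_N\mathrm{TV}(v)}$. Under $\mu_N$ the finite dimensional vector $v$ is tight, and $w$ has spatial mean zero. Markov's and Poincaré's inequalities show that $\|u\|_{H^1}$ is tight along the subsequence. Proposition 4.1 gives the second alternative.

Otherwise $S_N\to\infty$ for every $n$. Under $\nu_N$, the vector $\nabla w(x)$ is the mean square limit of its Fourier sums. Its law is therefore even, log-concave and independent of $x$. Let $\Gamma_N$ have this law, so that $\mathbb E|\Gamma_N|^2=S_N$. Some coordinate of $\Gamma_N$ has variance at least $S_N/d$. A log-concave density on $\mathbb R$ is bounded by a universal constant divided by its standard deviation. Hence $|\Gamma_N|\to\infty$ in probability.

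The law of $v$ under $\mu_N$ is proportional to $r_N\gamma_N^v$, where
$$r_N(v)=\int e^{-\lambda_N(\mathrm{TV}(v+w)-\mathrm{TV}(w))}\,\nu_N(dw).$$
This function is even and $r_N(0)=1$. It is log-concave, by Prékopa's theorem applied to finite Fourier truncations of $w$. So $r_N\le1$. By Jensen's inequality and the symmetry of $\Gamma_N$,
$$r_N(v)\ge\exp\Big(-\lambda_N\int_{\mathbb T^d}\mathbb E\,\delta(\nabla v(x),\Gamma_N)\,dx\Big).$$
It follows from (2) that $r_N\to1$ uniformly on bounded sets.

The Gaussian probability measures $g_N\propto\exp(-\|v\|_{L^2}^2)\gamma_N^v$ have zero mean and bounded covariances. A subsequence converges to a Gaussian measure $g$, and along it $r_Ng_N\to g$ as well. Hence the law $\mu^v$ of $v$ under $\mu$ satisfies $\exp(-\|v\|_{L^2}^2)\mu^v\propto g$. On the support of $g$, the density of $\mu^v$ is thus proportional to the exponential of a quadratic form, so $\mu^v$ is Gaussian. Since $n$ is arbitrary, $\mu$ is Gaussian. ∎

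In this setting the choice of the space $H^1$ in [1] cannot be improved: a limit with rougher samples must be Gaussian.

## 5. Examples

### 5.1. Besov priors

Let $\psi_j\in X$ be orthonormal in $L^2(\Omega)$, let $\alpha_j>0$, and let $\xi_j$ be independent with density proportional to $e^{-|t|^p}$. Assume that $\sum_{j\ge1}\alpha_j\xi_j\psi_j$ converges almost surely in $X$, and let $\mu$ be its law. With a wavelet basis and suitable $\alpha_j$, these are the priors of [3, 4].

**Corollary 5.1.** *For any fixed weight $\lambda>0$, the measure $\mu$ is a weak limit of TG priors if and only if $p\ge1$. It is a weak limit of zero-mean TG priors if and only if $1\le p\le2$.*

**Proof.** The measure is log-concave exactly when $p\ge1$, so the first claim follows from Theorem 2.4. For $1\le p\le2$, the laws of the partial sums lie in the closed set $\mathcal T^0$ by Theorem 3.2. Conversely, if $\mu\in\mathcal T^0$, apply that theorem to the continuous functional $\xi_1$. ∎

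In particular, the Besov–Laplace priors on $X$ lie in the closure of the zero-mean family defined in [1].

### 5.2. TV regularization with a prescribed prior

Let $X=L^2(\Omega)$ and $\alpha>0$. Put $J(u)=\alpha|Du|(\Omega)$ if $u\in BV(\Omega)$ and $0\le u\le1$, and $J(u)=\infty$ otherwise. Let $\mu$ be any log-concave measure on $X$, for example a Besov–Laplace prior.

Corollary 2.5 gives a single sequence of TG priors with two properties, for every bounded linear $G$ and all data. The posteriors converge to that of $\mu$, and the MAP estimators cluster weakly at box-constrained TV reconstructions. The conflict between these two kinds of convergence, found in [2] for TV priors, thus disappears for TG priors with unrestricted reference measures.

### 5.3. Symmetric priors that require a nonzero mean

Embed either of the following measures in $X$ by an injective linear map. Each is even and log-concave, hence a limit of TG priors, but neither lies in $\mathcal T^0$.

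The first has density proportional to $\exp(-\max_i|z_i|)$ on $\mathbb R^3$. The maximum norm is the support function of the octahedron, so Theorem 3.2(iii) would make the octahedron a zonoid. This is impossible, because the faces of a zonoid are centrally symmetric.

The second has density proportional to
$$e^{-|z|^2/2}\big(1+e^{-\epsilon z_1^2}+e^{-\epsilon z_2^2}\big),\qquad z\in\mathbb R^2 .$$
The logarithm of the bracket has Hessian $O(\epsilon)$ uniformly in $z$, so the density is log-concave for small $\epsilon>0$. It is a mixture of three product Gaussian measures, with a label $\iota\in\{0,1,2\}$. For $F_j=e^{-z_j^2}$ we have $\mathbb E[F_j\mid\iota]=c+c'\mathbf 1_{\{\iota=j\}}$ with $c'>0$. Conditional independence gives
$$\mathrm{Cov}(F_1,F_2)=-c'^2\,\mathbb P(\iota=1)\,\mathbb P(\iota=2)<0,$$
which violates (7). So even a log-concave mixture of zero-mean Gaussian measures need not belong to $\mathcal T^0$.

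## 6. Conclusions

With unrestricted reference measures and any fixed positive weight, the TG priors approximate exactly the log-concave priors on $H^s$, $0\le s<1$, and the limit prior places no constraint on the limit MAP penalty. A property of priors that is closed under weak limits in these spaces therefore holds for all TG priors only if it holds for all log-concave priors. Zero-mean reference measures still reach the Besov priors with $1\le p\le2$. Stationary zero-mean ones, with bounded weights, reach only measures equivalent to a Gaussian.

Three questions are left open. First, our reference measures oscillate rapidly, and we give neither approximation rates nor bounds on the cost of sampling with them. Second, Theorem 3.1 describes $\mathcal T^0$ through a generating family, and an explicit test beyond homogeneous penalties is not known to us. Finally, Theorem 4.3 assumes bounded weights, and we do not know whether its conclusion persists when $\lambda_N\to\infty$.

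## References

[1] Z. Yao, Z. Hu and J. Li. A TV-Gaussian prior for infinite-dimensional Bayesian inverse problems and its numerical implementations. *Inverse Problems* 32, 075006, 2016.

[2] M. Lassas and S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20, 2004.

[3] M. Lassas, E. Saksman and S. Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Probl. Imaging* 3, 2009.

[4] M. Dashti, S. Harris and A. Stuart. Besov priors for Bayesian inverse problems. *Inverse Probl. Imaging* 6, 2012.

[5] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30, 2024.

[6] B. Hosseini and N. Nigam. Well-posed Bayesian inverse problems: priors with exponential tails. *SIAM/ASA J. Uncertain. Quantif.* 5, 2017.

[7] A. Katsevich. Discrete to continuum limits in Bayesian inverse problems. arXiv:2607.27408, 2026.

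[8] B. Ayanbayev, I. Klebanov, H. C. Lie and T. J. Sullivan. Γ-convergence of Onsager–Machlup functionals, Parts I and II. *Inverse Problems* 38, 2022.

[9] M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.* 170, 2003.

[10] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.

[11] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[12] A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.* 46, 2018.

[13] M. Sellke. Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. Preprint, 2024.

[14] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 1980.

[15] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

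[16] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[17] J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B* 2, 1966.

[18] G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
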